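\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\XX}{\bar{\mathcal{X}}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\w}{\omega}

\title{An elementary proof of predictability for high-frequency signals
based on Euler's approximation of periodic exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Dokuchaev's theorem on linear predictability of
continuous time signals whose Fourier transform is integrable and vanishes on
a known interval $(-\Omega,\Omega)$. A single formula for the transfer
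functions, checked with Bernoulli's inequality, replaces the frequency cutoff
and the Stone--Weierstrass theorem.

\medskip\noindent
{\bf Key words}: linear prediction, spectral gap, causal filters, Euler's
approximation, Bernoulli's inequality.
\end{abstract}

\section{Introduction}

This paper concerns forecasting of a continuous time signal from one observed
trajectory, without a probabilistic model. In this setting, forecasts are made
possible by constraints on the spectrum. The classical constraint is that the
signal is band-limited; see, e.g., \cite{P,L}. We deal with the opposite case
of high-frequency signals. Their Fourier transforms are integrable and vanish
on an interval $(-\Omega,\Omega)$, but may have unbounded support.

Explicit predictors for weighted integrals of future values were found in
\cite{D08} for signals with a spectral gap, and in \cite{D21,D24} for signals
with a spectrum degenerating at one point. Predictability of the value
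$x(t+T)$ itself was established by Dokuchaev \cite{D22}. The proof there
multiplies $e^{i\w T}$ by a frequency cutoff, approximates the real and
imaginary parts of the product by polynomials in $1/\w$ using the
Stone--Weierstrass theorem for locally compact spaces, and combines the two
polynomials by a parity argument. The passage to the time domain uses iterated
integrals and refers to a result on zeros of signals with a spectral gap
\cite{BU}. We know of no later simplification of this proof. In discrete time,
where the frequency range is compact, related results were obtained from
Runge's theorem in \cite{BSW}, and from the Stone--Weierstrass theorem and from
truncated exponential series in \cite{D23}.

We prove the predictability theorem of \cite{D22}, under the same assumptions,
by writing down the transfer functions:
\begin{equation}\label{H}
H_n(z):=\left[\Bigl(1+\frac{Tz}{n}\Bigr)\,b_n(z)\right]^n,
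\qquad
b_n(z):=1-\Bigl(1+\frac{\Omega^2}{z^2}\Bigr)^n .
\end{equation}
Without $b_n$, this is Euler's approximation of $e^{Tz}$, that is, $n$ steps of
extrapolation along the tangent line. The factor $b_n$ has a double zero at
infinity, so it turns each step into a polynomial in $1/z$. Outside the gap,
Bernoulli's inequality shows that $b_n(i\w)^n\to1$ and that the squared gain of
one step is at most $1+T^2\Omega^2/n$. Hence $H_n(i\w)$ converges boundedly to
$e^{i\w T}$ there, which is all that prediction requires. No approximation
theorem, cutoff, parity argument, or information on zeros is needed.
Exponential damping of the kernels then gives causal convolutions that are
defined for all inputs, with or without a gap.

For completeness, we also derive the second theorem of \cite{D22}, which
describes predictors built from an arbitrary cutoff. One of its statements
contains the Weierstrass theorem (see Remark \ref{remW}), and for that
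statement we add Bernstein's short argument \cite{B}. The proof of
predictability does not depend on it.

The ingredients of (\ref{H}) have predecessors. Polynomials of the form
$(1-q^n)^m$, estimated by Bernoulli's inequality, come from Kuhn's proof of the
Weierstrass theorem \cite{K}; see also \cite{BD}. The idea of cancelling an
unwanted pole by a factor that is close to one on the spectrum is used in
\cite{D08,D21}, and powers of a one-step predictor appear in
\cite[Section~6]{D23}. The damping is the classical Abel summation. Our
contribution is the combination (\ref{H}) and the observation that it stays
bounded on the whole unbounded spectrum as $n\to+\infty$.

Section \ref{secDef} recalls the definitions. Section \ref{secM} states the two
theorems and describes the predictors. Section \ref{secN} gives their
coefficients and an error bound under an additional moment condition on the
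spectrum. All proofs are collected in Section \ref{secP}.

\section{Problem setting and definitions}\label{secDef}

We work in the setting of \cite{D22}. A horizon $T>0$ is fixed, and $x(t+T)$
has to be estimated from the values $x(s)$, $s\le t$.

Let $\XX$ be the space of signals $x:\R\to\R$ of the form
\begin{equation}\label{inv}
x(t)=\frac1{2\pi}\int_{\R}e^{i\w t}X(i\w)\,d\w,
\qquad
\|x\|:=\int_{\R}|X(i\w)|\,d\w<+\infty .
\end{equation}
Throughout, $X$ stands for the Fourier transform of $x$. Every $x\in\XX$ is
continuous, and $|x(t)|\le\|x\|/(2\pi)$. We write $C(\R,\CC)$ for the space of
bounded continuous functions with the supremum norm.

A mapping $p$ is called causal if, for each $\tau\in\R$, the restriction of
$px$ to $(-\infty,\tau]$ is determined by the restriction of $x$ to
$(-\infty,\tau]$. The class of continuous causal mappings
$p:\XX\to C(\R,\CC)$ is denoted by $\PP$.

\begin{definition}\label{def1}
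A class $\X\subset\XX$ is linearly predictable with the horizon $T$ if there
are $\widetilde p_1,\widetilde p_2,\ldots\in\PP$ such that, for every $x\in\X$,
\begin{equation}\label{conv}
\sup_{t\in\R}|x(t+T)-(\widetilde p_nx)(t)|\to0
\quad\hbox{as}\quad n\to+\infty .
\end{equation}
It is uniformly linearly predictable if the sequence can be chosen so that
(\ref{conv}) holds uniformly over $x\in\X$.
\end{definition}

\section{The main result}\label{secM}

Fix $\Omega>0$ and put $E:=\{\w\in\R:\ |\w|\ge\Omega\}$. Let $\X_\Omega$
consist of all $x\in\XX$ with $X(i\w)=0$ for $\w\notin E$. Let $\UU_\Omega$ be
any subset of $\X_\Omega$ such that
\[
\sup_{x\in\UU_\Omega}\|x\|\le1,
\qquad
\lim_{M\to+\infty}\ \sup_{x\in\UU_\Omega}\int_{|\w|>M}|X(i\w)|\,d\w=0 .
\]

\begin{theorem}\label{ThM}
Let $T>0$ be arbitrary. With the horizon $T$,
\begin{itemize}
\item[(i)] the class $\X_\Omega$ is linearly predictable;
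\item[(ii)] the class $\UU_\Omega$ is uniformly linearly predictable.
\end{itemize}
In both cases, one can use the convolutions (\ref{final}) below. Their kernels
are real, integrable, and depend only on $n$, $T$, and $\Omega$.
\end{theorem}

Statements (i) and (ii) form Theorem 1 of \cite{D22}.

\subsection{A family of predictors}

Let $\Psi_d$ be the set of functions $\psi(z)=\sum_{k=1}^da_kz^{-k}$ with real
$a_k$, and let $\Psi:=\bigcup_{d\ge1}\Psi_d$. For such a function, put
\[
K_\psi(s):=\sum_{k=1}^d a_k\frac{s^{k-1}}{(k-1)!},
\qquad
L_\psi:=\sum_{k=1}^d \frac{k|a_k|}{\Omega^{k+1}} .
\]
Since $\psi(i\w)$ is bounded on $E$, it is the transfer function of a bounded
linear operator $p_\psi:\X_\Omega\to C(\R,\CC)$,
\begin{equation}\label{ppsi}
(p_\psi x)(t):=\frac1{2\pi}\int_E e^{i\w t}\psi(i\w)X(i\w)\,d\w .
\end{equation}

The following lemma is the core of the paper.

\begin{lemma}\label{LH}
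The functions (\ref{H}) have the following properties.
\begin{itemize}
\item[(i)] $H_n\in\Psi_{2n^2}$ for all $n\ge1$.
\item[(ii)] $|H_n(i\w)|\le C_0:=e^{T^2\Omega^2/2}$ for all $n\ge1$ and
$\w\in E$.
\item[(iii)] $H_n(i\w)\to e^{i\w T}$ as $n\to+\infty$, uniformly on bounded
subsets of $E$.
\end{itemize}
\end{lemma}

The predictors of \cite{D22} involve a cutoff. This is an even continuous
function $r:\R\to(0,1]$ that is non-increasing on $[0,+\infty)$, equals one at
zero, and tends to zero at infinity. Put $r_\nu(\w):=r(\nu\w)$ for $\nu>0$.
The next result is Theorem 2 of \cite{D22}. We do not use it to prove Theorem
\ref{ThM}.

\begin{theorem}\label{Th2}
\begin{itemize}
\item[(i)] Let $\e_1>0$, $x\in\X_\Omega$, and $\|x\|\le1$. There is $\nu_0>0$
such that
\begin{equation}\label{e1}
\int_E(1-r_\nu(\w))|X(i\w)|\,d\w\le\e_1
\end{equation}
whenever $0<\nu\le\nu_0$. A common $\nu_0$ can be taken for all
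$x\in\UU_\Omega$.
\item[(ii)] Let $\e_2>0$ and $\nu>0$. There is $\psi\in\Psi$ such that
\begin{equation}\label{e2}
\sup_{\w\in E}|e^{i\w T}r_\nu(\w)-\psi(i\w)|\le\e_2 .
\end{equation}
\item[(iii)] Let $x\in\X_\Omega$, $\|x\|\le1$, and $\psi\in\Psi$. If (\ref{e1})
and (\ref{e2}) hold with $\e_1+\e_2\le2\pi\e$, then
\[
\sup_{t\in\R}|x(t+T)-(p_\psi x)(t)|\le\e .
\]
In particular, the operators $p_\psi$ obtained from (ii) with $\nu=\e_2=1/n$
satisfy (\ref{conv}) for every $x\in\X_\Omega$, and uniformly over
$\UU_\Omega$.
\item[(iv)] Let $\psi\in\Psi_d$, $x\in\X_\Omega$, and $t\in\R$. If
$\int_{-\infty}^t|\tau^{d-1}x(\tau)|\,d\tau<+\infty$, then
\[
(p_\psi x)(t)=\int_{-\infty}^tK_\psi(t-\tau)x(\tau)\,d\tau .
\]
\end{itemize}
\end{theorem}

\subsection{Integral representation for arbitrary $x\in\X_\Omega$}

Definition \ref{def1} asks for causal mappings on the whole of $\XX$, whereas
(\ref{ppsi}) defines $p_\psi$ only on $\X_\Omega$, and in the frequency domain.
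To obtain such mappings, we damp the kernel. For $\psi\in\Psi$, $\delta>0$, and
$x\in\XX$, put
\begin{equation}\label{damp}
(p_{\psi,\delta}x)(t):=\int_0^{\infty}e^{-\delta s}K_\psi(s)\,x(t-s)\,ds .
\end{equation}

\begin{lemma}\label{LD}
We have $p_{\psi,\delta}\in\PP$, and
\[
2\pi\sup_{t\in\R}|(p_{\psi,\delta}x)(t)-(p_\psi x)(t)|\le\delta L_\psi\|x\|
\quad\hbox{for all}\quad x\in\X_\Omega .
\]
\end{lemma}

Thus, on all of $\X_\Omega$, the operator $p_\psi$ is the limit of the
integrals (\ref{damp}) as $\delta\to0+$. In particular, it is causal there.
The predictors for Theorem \ref{ThM} are
\begin{equation}\label{final}
\widetilde p_n:=p_{H_n,\delta_n},
\qquad
\delta_n:=\frac1{nL_{H_n}} .
\end{equation}
Here $L_{H_n}>0$ because $H_n\not\equiv0$.

\section{On implementation of the predictors}\label{secN}

No approximation problem has to be solved to find the kernels. Expanding
(\ref{H}) by the binomial formula, we see that the coefficient of $z^{-k}$ in
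$H_n$ is
\[
a_k=\sum_{\substack{0\le j\le n,\ 0\le m\le n^2\\ 2m-j=k}}
\binom nj\Bigl(\frac Tn\Bigr)^j\Omega^{2m}
\sum_{l=0}^n(-1)^l\binom nl\binom{nl}{m}.
\]
If a bound for the second moment of $|X|$ is known, then $n$ can also be
selected in advance.

\begin{corollary}\label{cor}
Let $n\ge2$, $x\in\X_\Omega$, and $J:=\int_E\w^2|X(i\w)|\,d\w<+\infty$. Then
\[
\sup_{t\in\R}|x(t+T)-(\widetilde p_nx)(t)|
\le\frac1{2\pi n}\left[\|x\|+
\Bigl(\frac{C_0T^2}{2}+\frac{2\ln n}{\Omega^2}\Bigr)J\right].
\]
\end{corollary}

This estimate assumes an exact gap and observation of the entire past. The
function $H_n$ has a pole of order $2n^2$ at the origin, so noise at
frequencies inside the gap can be strongly amplified. We make no claim of
robustness to such noise, or of optimality of the rate.

\section{Proofs}\label{secP}

\noindent{\em Proof of Lemma \ref{LH}}.
The function $b_n$ is a real polynomial in $1/z$ of degree $2n$ that is
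divisible by $1/z^2$. Hence $(1+Tz/n)b_n(z)\in\Psi_{2n}$, and (i) follows.

For $\w\in E$, put
\[
u:=\Omega^2/\w^2\in(0,1],\qquad b:=b_n(i\w)=1-(1-u)^n\in[0,1].
\]
Recall Bernoulli's inequality: $1-(1-v)^n\le nv$ for $v\in[0,1]$. With $v=u$,
it gives $b^2\le b\le n\Omega^2/\w^2$. Therefore,
\[
|H_n(i\w)|^2=\Bigl(b^2+\frac{T^2\w^2b^2}{n^2}\Bigr)^n
\le\Bigl(1+\frac{T^2\Omega^2}{n}\Bigr)^n\le e^{T^2\Omega^2},
\]
which is (ii). With $v=(1-u)^n$, the same inequality gives, for
$\Omega\le|\w|\le M$,
\[
0\le1-b^n\le n(1-u)^n\le n(1-\Omega^2/M^2)^n\to0 .
\]
Since $H_n(i\w)=b^n(1+i\w T/n)^n$, and $(1+i\w T/n)^n\to e^{i\w T}$ uniformly
on bounded sets, (iii) follows. $\Box$

\medskip\noindent{\em Proof of Lemma \ref{LD}}.
The operator (\ref{damp}) is a convolution with an integrable kernel supported
on $[0,+\infty)$. Its inputs are continuous and bounded by $\|x\|/(2\pi)$.
Hence it belongs to $\PP$.

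We have $\int_0^\infty e^{-zs}K_\psi(s)\,ds=\psi(z)$ for ${\rm Re}\,z>0$. So,
by (\ref{inv}) and Fubini's theorem, $p_{\psi,\delta}x$ is given for
$x\in\X_\Omega$ by (\ref{ppsi}) with $\psi(\delta+i\w)$ in place of
$\psi(i\w)$. For $\w\in E$, the segment from $i\w$ to $\delta+i\w$ lies in the
region $|z|\ge\Omega$, where $|\psi'(z)|\le L_\psi$. Thus
$|\psi(\delta+i\w)-\psi(i\w)|\le\delta L_\psi$, and the estimate follows.
$\Box$

\medskip\noindent{\em Proof of Theorem \ref{ThM}}.
By Lemma \ref{LH}(i) and Lemma \ref{LD}, the operators (\ref{final}) belong to
$\PP$. Let $x\in\X_\Omega$, $t\in\R$, and $M>\Omega$. By (\ref{inv}),
(\ref{ppsi}), Lemma \ref{LD}, and Lemma \ref{LH}(ii),
\begin{align}
&2\pi|x(t+T)-(\widetilde p_nx)(t)|
\le\frac{\|x\|}{n}+\int_E|e^{i\w T}-H_n(i\w)|\,|X(i\w)|\,d\w \label{err}\\
&\qquad\le\|x\|\Bigl(\frac1n+\sup_{\Omega\le|\w|\le M}|e^{i\w T}-H_n(i\w)|\Bigr)
+(1+C_0)\int_{|\w|>M}|X(i\w)|\,d\w .\nonumber
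\end{align}
The last term can be made arbitrarily small by the choice of $M$. For fixed
$M$, the preceding term tends to zero as $n\to+\infty$, by Lemma
\ref{LH}(iii). This proves (i). By the definition of $\UU_\Omega$, both steps
are uniform over $x\in\UU_\Omega$. This proves (ii). $\Box$

\medskip
The proof of the main result is now complete. We turn to the supplementary
statements.

\medskip\noindent{\em Proof of Theorem \ref{Th2}}.
(i) For every $M>\Omega$, the integral in (\ref{e1}) does not exceed
\[
(1-r(\nu M))+\int_{|\w|>M}|X(i\w)|\,d\w .
\]
Choose $M$ so that the second term is at most $\e_1/2$; a common $M$ can be
taken for all $x\in\UU_\Omega$. Then choose $\nu_0\in(0,1]$ with
$1-r(\nu_0M)\le\e_1/2$.

(ii) Put $f(u):=r_\nu(\Omega/\sqrt u)$ for $u\in(0,1]$, and $f(0):=0$. The
function $f:[0,1]\to[0,1]$ is continuous, and $f(\Omega^2/\w^2)=r_\nu(\w)$ on
$E$. Following \cite{B}, let
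\[
B_n(u):=\sum_{j=0}^nf(j/n)\binom nju^j(1-u)^{n-j}.
\]
Under these binomial weights, $j/n$ has mean $u$ and variance at most $1/(4n)$.
By Chebyshev's inequality, for every $\eta>0$,
\[
\sup_{[0,1]}|B_n-f|\le\sup_{|v-v'|\le\eta}|f(v)-f(v')|+\frac1{4n\eta^2}.
\]
Hence $B_n\to f$ uniformly. The function $\psi(z):=H_n(z)B_n(-\Omega^2/z^2)$
belongs to $\Psi$, and, for $\w\in E$,
\[
|e^{i\w T}r_\nu(\w)-\psi(i\w)|
\le r_\nu(\w)\,|e^{i\w T}-H_n(i\w)|+C_0\sup_{[0,1]}|B_n-f| .
\]
The first term on the right is at most $(1+C_0)r_\nu(M)$ for $|\w|>M$, and it
tends to zero uniformly for $\Omega\le|\w|\le M$, by Lemma \ref{LH}. Taking
$M$ large and then $n$ large, we obtain (\ref{e2}).

(iii) By (\ref{e2}), we have $|e^{i\w T}-\psi(i\w)|\le1-r_\nu(\w)+\e_2$ on $E$.
Integration against $|X(i\w)|$ gives
$2\pi|x(t+T)-(p_\psi x)(t)|\le\e_1+\e_2$ for all $t$. The convergence statement
follows from this and (i); for an individual $x$, the restriction $\|x\|\le1$
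is removed by scaling.

(iv) For fixed $t$, there is a constant $c$ with
$|K_\psi(t-\tau)|\le c\max(1,|\tau|^{d-1})$. Since $x$ is bounded, the
assumption implies that $K_\psi(t-\tau)x(\tau)$ is integrable over
$\tau\in(-\infty,t]$. Let $\delta\to0+$ in (\ref{damp}), and apply Lemma
\ref{LD} on the left and dominated convergence on the right. $\Box$

\begin{remark}\label{remW}\rm
Theorem \ref{Th2}(ii), on which the proof of predictability in \cite{D22}
rests, implies the Weierstrass theorem. Indeed, let $f$ be continuous and
strictly increasing on $[0,1]$, with $f(0)=0$ and $f(1)=1$. Apply (\ref{e2})
with $\nu=1$ and the cutoff $r(\w)=\sqrt{f(\min(1,\Omega^2/\w^2))}$, $r(0)=1$.
Then $|\psi(i\w)|^2=\psi(i\w)\psi(-i\w)$ is a real polynomial in
$u=\Omega^2/\w^2$ that differs from $f(u)$ by at most $\e_2(2+\e_2)$. The
linear span of these functions $f$ and the constants contains all continuous
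piecewise linear functions, and so is dense among the continuous functions on
$[0,1]$. Lemma \ref{LH} allows Theorem \ref{ThM} to be proved without passing
through a statement of this strength.
\end{remark}

\noindent{\em Proof of Corollary \ref{cor}}.
Let $\w\in E$ and $\theta:=\w T/n$, and let $u$ and $b$ be as in the proof of
Lemma \ref{LH}. We have $|1+i\theta-e^{i\theta}|\le\theta^2/2$ and
$|1+i\theta|\ge1$. Factoring the difference of the $n$th powers, we obtain
\[
|H_n(i\w)-b^ne^{i\w T}|=b^n|(1+i\theta)^n-e^{in\theta}|
\le b^n|1+i\theta|^n\,\frac{n\theta^2}{2}\le\frac{C_0T^2\w^2}{2n}.
\]
Further,
\[
0\le1-b^n\le\min(1,ne^{-nu})\le\frac{2\ln n}{nu}
=\frac{2\w^2\ln n}{n\Omega^2}.
\]
The last inequality is clear if $nu\le2\ln n$. Otherwise, it follows from
$ne^{-nu}\le1/n$ and $u\le1<2\ln n$. The sum of the two bounds estimates
$|e^{i\w T}-H_n(i\w)|$, and it remains to substitute it into (\ref{err}).
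$\Box$

\end{document}
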